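# Markov chain Monte Carlo versus message passing: an exponential-time separation in a spiked matrix-tensor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Markov chain Monte Carlo (MCMC), run on the exact posterior from a random start, performs as well as approximate message passing (AMP) in high-dimensional estimation. Statistical physics predicts that glassy states can prevent this. We prove such a separation, for exponentially long times, in a spiked matrix-tensor model with proportional dimensions and constant signal-to-noise ratios. For tensors of large fixed order, we determine to arbitrary precision the overlap with the signal of every posterior-invariant chain that is local in the binary factor and starts with the other factor in conditional equilibrium. These chains have a sharp recovery threshold, strictly above that of AMP. Below it, Langevin–Glauber dynamics fails from a uniform start, and loses the signal even when started next to it. The separation persists in a regime where AMP is Bayes-optimal and the posterior has no free energy barrier in the overlap.

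## 1. Introduction

Two families of algorithms dominate the theory of high-dimensional Bayesian inference. Message passing algorithms can be analyzed exactly, and in many models with constant signal-to-noise ratio (SNR) they attain the best known polynomial-time performance. Markov chains that preserve the posterior, such as Gibbs samplers and Langevin dynamics, are the usual choice in practice. They often mix slowly from the worst starting point, which says little about their behavior from a random one. This leads to a basic question, stated for Glauber dynamics by Rajaraman and Wu [24, Questions 1.1 and 1.2]: *given polynomial time, does posterior MCMC perform as well as AMP?*

Early work anticipated a positive answer [11]. Antenucci et al. [2] and Sarao Mannelli et al. [26] predicted a negative one, on the grounds that glassy states survive in part of the phase where AMP succeeds. The evidence in [26] concerns the spiked matrix-tensor model, and comes from mean-field equations that describe times of order one. A proof for long times faces two obstacles. The standard lower bounds rest on a free energy barrier in the overlap with the signal, and there need not be one. Moreover, glassy dynamics is not expected to come to rest in a stable state [19], so it may keep exploring the landscape.

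Our main contribution is a proof that the answer is negative. We observe a spiked matrix together with a spiked tensor that has a second, binary factor. The posterior averages over this factor. We show that a local chain cannot carry out this average in subexponential time. It holds an essentially typical value of the factor, and the tensor then acts on the signal as additional quenched noise. This identifies the overlap of the chain and its recovery threshold.

### 1.1. Setting

Fix $\lambda>1$, $\gamma>0$ and an integer $r\ge1$. Let $\sigma$ and $\mu$ be the uniform probability measures on the unit sphere $\mathbb S\subset\mathbb R^N$ and on $\{\pm1\}^K$. Except in Theorem 1.4, we assume that $K/N\to\kappa\in(0,\infty)$. The unknowns $v\sim\sigma$ and $s\sim\mu$ are independent. We observe a matrix and a tensor of order $r+2$,
$$
Y_0=\lambda vv^\top+W_0,\qquad Y_{\mathbf i}=\gamma K^{-r/2}s_{\mathbf i}\,vv^\top+W_{\mathbf i},\quad \mathbf i\in[K]^r,
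$$
where $s_{\mathbf i}=s_{i_1}\cdots s_{i_r}$. The noise matrices are independent GOE matrices, with density proportional to $e^{-N\|W\|_F^2/4}$ on symmetric matrices. The goal is to estimate $v$. We write $m(x)=\langle x,v\rangle$ and $R(u,u')=\langle u,u'\rangle/K$.

The posterior law of $(s,v)$ is $\pi(du,dx)\propto e^{H(u,x)}\mu(du)\sigma(dx)$, where
$$
H(u,x)=\frac N2x^\top J(u)x,\qquad J(u)=\lambda Y_0+\gamma K^{-r/2}\sum_{\mathbf i}u_{\mathbf i}Y_{\mathbf i}.
$$
Set $W(u)=K^{-r/2}\sum_{\mathbf i}u_{\mathbf i}W_{\mathbf i}$ and $G(u)=\lambda W_0+\gamma W(u)$. Then
$$
J(u)=G(u)+\big(\lambda^2+\gamma^2R(u,s)^r\big)vv^\top. \tag{1.1}
$$
The matrices $W(u)$ and $W(u')$ are GOE with correlation $R(u,u')^r$. Each $G(u)$ is $\beta$ times a GOE matrix, where $\beta=\sqrt{\lambda^2+\gamma^2}$.

### 1.2. Markov chains

An *$f$-local chain* $(u_t,x_t)$ is given by any sequence of Markov kernels that leave $\pi$ invariant and change at most $fK$ coordinates of $u$ per step. The kernels may move $x$ arbitrarily, and need not be reversible or efficient. We start such chains from
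$$
\rho_{\rm eq}(du,dx)=\mu(du)\,\pi(dx\mid u).
$$
An example is the Gibbs sampler that alternates a draw from $\pi(\cdot\mid u)$ with single-site updates of $u$. The law $\pi(\cdot\mid u)$ is a Bingham distribution, which can be sampled in polynomial time [16].

We also consider a process that is local in both variables. Let $u^k$ be $u$ with coordinate $k$ flipped. Put $\Delta_k=H(u^k,x)-H(u,x)$ and $p(z)=1/(1+e^{-z})$. *Langevin–Glauber dynamics* is the $\pi$-reversible process with generator
$$
L\phi=\frac1N\big(\Delta_{\mathbb S}\phi+\langle\nabla H,\nabla\phi\rangle\big)+\sum_{k=1}^Kp(\Delta_k)\big(\phi(u^k,x)-\phi(u,x)\big). \tag{1.2}
$$
Here $\Delta_{\mathbb S}$ and $\nabla$ are the spherical Laplacian and gradient in $x$.

### 1.3. Main results

*Notations.* "With high probability" (w.h.p.) refers to the signals and the data as $N\to\infty$, with all other parameters fixed. We write $\mathbb Q$ for the law of a chain given the signals and the data, and $h$ for the binary entropy in nats.

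The top eigenvector $\hat v$ of $Y_0$ satisfies $m(\hat v)^2\to1-\lambda^{-2}$ [8]. The same overlap is attained by AMP on $Y_0$ with spectral initialization [22]. We first identify a regime in which this is optimal and the posterior shows no obstruction in the overlap.

**Proposition 1.1** (Equilibrium). *Let $r\ge2$ and $\kappa>3\gamma^2$. There is a continuous convex function $\mathcal I\ge0$ on $[0,1)$, vanishing only at $(1-\lambda^{-2})^2$, such that for $0\le a<b<1$,*
$$
\frac1N\log\pi\big(m^2\in[a,b]\big)\to-\min_{[a,b]}\mathcal I\qquad\text{in probability}.
$$
*Moreover, $(1-\lambda^{-2})\hat v\hat v^\top$ attains the limiting minimum mean squared error for $vv^\top$.*

Markov chains do not see this equilibrium. Define
$$
a_*=\Big(1-\frac1{\lambda^2}\Big)\Big(1-\frac{\lambda^2+\gamma^2}{\lambda^4}\Big)_+ .
$$

**Theorem 1.2** (Overlap of local chains). *For all $\lambda>1$ and $\gamma,\kappa,\eta>0$, there exist $f,c>0$ and $r_0$ such that the following holds w.h.p. for each $r\ge r_0$. Every $f$-local chain started from $\rho_{\rm eq}$ satisfies*
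$$
\mathbb Q\Big(|m(x_t)^2-a_*|\le\eta\ \text{ for all }t\le e^{cN}\Big)\ge1-e^{-cN}.
$$

In the limit of large order, the threshold of these chains is therefore $\lambda^4=\lambda^2+\gamma^2$, whereas AMP succeeds for every $\lambda>1$. Above the threshold they remain suboptimal, since $a_*<(1-\lambda^{-2})^2$. Raising the SNR of the tensor makes them worse, an effect observed numerically in [26].

The failure does not depend on starting $x$ in conditional equilibrium. Call an initial law *$B$-spread* if $u_0\sim\mu$ and, given $u_0$, the law of $x_0$ has density at most $e^{BN}$ with respect to $\sigma$. This conditional law may depend on the data and on $v$.

**Theorem 1.3** (Failure of Langevin–Glauber dynamics). *Suppose that $\lambda>1$ and $\lambda^4\le\lambda^2+\gamma^2$. For all $\kappa,\eta,B>0$, there exist $T,c>0$ and $r_0$ such that the following holds w.h.p. for each $r\ge r_0$. From every $B$-spread initial law, the process (1.2) satisfies*
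$$
\mathbb Q\Big(m(x_t)^2\le\eta\ \text{ for all }t\in[T,e^{cN}]\Big)\ge1-e^{-cN}.
$$

This covers the uniform start $\mu\otimes\sigma$. It also covers $x_0$ drawn from a small cap around $\hat v$, or around $v$ itself.

High order is not needed when $K$ is sublinear in $N$.

**Theorem 1.4** (Tensors of order three). *Let $r=1$, $\lambda>1$, $\lambda^4\le\lambda^2+\gamma^2$, $K\to\infty$ and $K\log N=o(N)$. Start a chain from $\rho_{\rm eq}$. According to a fixed schedule, each step either moves $x$ by a kernel preserving $\pi(\cdot\mid u)$, or resamples one coordinate of $u$ from its conditional law. For every $\eta>0$ there is $c>0$ such that, with probability tending to one, $u_t=u_0$ and $m(x_t)^2\le\eta$ for all $t\le e^{cN/K}$. In contrast, w.h.p. $\operatorname{sign}(\hat v^\top Y_k\hat v)=s_k$ for all $k\in[K]$.*

**Remark 1.5.** Our tensor has a binary factor that does not appear in the matrix. We do not determine the long-time behavior of the single-factor spherical model of [26]. The theorems concern the states of the chain, and not arbitrary functions of its trajectory. For the process (1.2), we make no claim above the threshold.

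### 1.4. Related works

The closest predictions are those of Sarao Mannelli et al. [25, 26]; see [14] for a survey. For gradient flow with noise variances $\Delta_2$ and $\Delta_p$, the threshold proposed in [25] is $\Delta_2^{-2}=\Delta_2^{-1}+(p-1)\Delta_p^{-1}$. Ours has the same form, and both arise from a spectral transition in which the tensor contributes only noise. A matrix and a tensor sharing one factor were studied by Tabanelli et al. [27], who predict that fitting them jointly can be harmful.

On the positive side, Liu et al. [21] obtain recovery guarantees for chains that have not mixed. Rajaraman and Wu [24] relate Glauber dynamics to AMP in the spiked Wigner model, conditionally on mixing statements for spin glasses. Gheissari, Grant and Yu [17] analyze mixing times for the spherical spiked matrix model.

Known lower bounds are of a different kind. Several exploit a barrier in the overlap or in the distance to the truth [4, 5, 6, 7]. Gaps between local chains and other efficient algorithms are known for polynomially scaling parameters, as in planted clique [9] and tensor PCA [6]. In mixture models, random initialization can lead to a bad local optimum [20]. We are not aware of an earlier exponential-time lower bound from a random start at constant SNR, in a phase where AMP is optimal and the overlap has no barrier.

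Our proofs use two existing ideas. Lemma 5.1 is a first-moment argument over tuples of nearly uncorrelated configurations, as in the work on shattering in Ising spin glasses of large order [12, 13] and on the overlap gap property [15]. Lemma 4.4 adapts the transport proofs of the HWI inequality [10, 23].

### 1.5. Overview

Section 2 describes the argument. Section 3 states the two propositions behind Theorems 1.2 and 1.3, and Section 4 collects preliminary results. Sections 5, 6 and 7 prove the three theorems in turn. Proposition 1.1 is proved in Appendix A.

## 2. Outline of proofs

### 2.1. Local chains

For a typical $u$, the law $\pi(\cdot\mid u)$ is a spherical spin glass with noise $\beta$ and spike $\lambda^2$. Its squared overlap is $a_*$, and its free energy is a constant $F_*$. The values of $u$ with a different overlap lie in a set $\mathcal E$ of exponentially small volume. This set may carry nearly all of the posterior mass, so invariance alone does not keep the chain away from it.

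A local chain must first cross a thin shell around $\mathcal E$. When $r$ is large, the points whose free energy exceeds $F_*$ by a small constant form only tiny connected clusters. Hence every crossing passes through a point of the shell with nearly typical free energy. These points have both small volume and ordinary weight, so a chain whose density is controlled relative to the typical weight is exponentially unlikely to visit them. We never need to know whether $u$ is trapped or keeps moving.

### 2.2. Langevin–Glauber dynamics

From a general start, the relaxation of $x$ releases free energy of order $N$, which could drive $u$ toward $\mathcal E$. We exclude this by comparing two time scales. An entropy inequality shows that $x$ relaxes in a time $T$ independent of $N$ and $r$. During that time $u$ barely moves, because almost every flip changes the energy by a large amount when $r$ is large. The argument of Section 2.1 then applies from time $T$.

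## 3. Main results for general initial conditions

### 3.1. Initial conditions

Let $F_*=F_\beta(\lambda^2)$, with $F_\beta$ as in (4.1) below, and define
$$
\nu(du,dx)=e^{H(u,x)-NF_*}\mu(du)\sigma(dx).
$$
This is the multiple of $\pi$ that gives a typical $u$ the weight $2^{-K}e^{o(N)}$.

**Definition 3.1.** A sub-probability measure $\rho$ is *$\delta$-diffuse* if $\int(d\rho/d\nu)^2d\nu\le e^{\delta N}$ and $\rho(\{u\}\times\mathbb S)\le e^{\delta N}2^{-K}$ for all $u$.

### 3.2. Persistence and relaxation

We use the pseudometric $d(u,u')=(1-|R(u,u')|)/2$, the normalized Hamming distance up to a global sign. A ball of radius $\zeta\le1/2$ contains at most $2e^{h(\zeta)K}$ points.

**Proposition 3.2** (Persistence). *For every $\eta>0$, there exist $\delta_0,f,c>0$ and $r_0$ such that the following holds w.h.p. for each $r\ge r_0$. Run any sequence of $\pi$-invariant kernels from any $\delta_0$-diffuse measure. Consider the trajectories for which there is $t\le e^{cN}$ with*
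$$
|m(x_t)^2-a_*|>\eta\quad\text{and}\quad d(u_{j-1},u_j)\le f\ \text{ for all }1\le j\le t.
$$
*They have total mass at most $e^{-cN}$.*

**Proposition 3.3** (Relaxation). *Suppose that $\lambda^2\le\beta$. For all $\delta_0,B>0$, there exist $T,c>0$ and $r_0$ such that the following holds w.h.p. for each $r\ge r_0$. From every $B$-spread initial law, the law of (1.2) at time $T$ dominates a $\delta_0$-diffuse measure of mass at least $1-e^{-cN}$.*

## 4. Preliminary results

From now on we condition on $v$ and $s$, and take $N$ sufficiently large. Constants may depend on $\lambda,\gamma,\kappa$, but never on $r$.

### 4.1. The conditional free energy

We use the following known facts. The first is in [8], and the second follows from it and [18, Theorem 6]; see also [3].

**Lemma 4.1.** *Let $W$ be a GOE matrix, $b>1$, $\theta\in\mathbb R$ and $z=\max(b,\theta)$. Put $M=bW+\theta vv^\top$. The following limits hold in probability.*

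*(a) The spectral distribution of $M$ tends to the semicircle law on $[-2b,2b]$, and $\lambda_{\max}(M)\to z+b^2/z$.*

*(b) We have*
$$
\frac1N\log\int e^{Nx^\top Mx/2}d\sigma\to F_b(\theta):=\frac12\Big(z+\frac{b^2}z-1-\log z-\frac{b^2}{2z^2}\Big). \tag{4.1}
$$

The function $F_b$ is $C^1$ on $\mathbb R$, with $2F_b'(\theta)=(1-1/z)(1-b^2/z^2)$. In particular, $2F_\beta'(\lambda^2)=a_*$. Define
$$
Z(u)=\int e^{H(u,x)}d\sigma,\qquad \mathcal F(u,\theta)=\frac1N\log\int e^{Nx^\top(G(u)+\theta vv^\top)x/2}d\sigma .
$$
By (1.1),
$$
\big|N^{-1}\log Z(u)-\mathcal F(u,\lambda^2)\big|\le\gamma^2|R(u,s)|^r/2. \tag{4.2}
$$

### 4.2. Concentration

If a Gaussian vector has covariance at most $V\cdot\mathrm{Id}$, an $\ell$-Lipschitz function of it exceeds its mean by $t$ with probability at most $\exp(-t^2/(2\ell^2V))$. A GOE matrix has covariance $(2/N)\,\mathrm{Id}$ for the Frobenius norm.

**Lemma 4.2.** *Let $\phi_N$ be $1$-Lipschitz functions of a symmetric matrix with $\phi_N(\beta W)\to\phi$ in probability. For every $\delta>0$ there is $c>0$ such that w.h.p.*
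$$
\mu\big\{u:\ |\phi_N(G(u))-\phi|\ge\delta\ \text{ or }\ |R(u,s)|\ge1/2\big\}\le e^{-cN}.
$$
*Moreover, there is a constant $B_0$ such that w.h.p. $\max_u\|J(u)\|\le B_0$.*

*Proof.* By concentration, $\mathbb E\phi_N(G(u))\to\phi$, and for each $u$ the first condition has probability at most $2e^{-\delta^2N/(16\beta^2)}$. Apply Markov's inequality to the fraction of such $u$. The second condition has $\mu$-measure at most $2e^{-K/8}$. Finally, $\mathbb P(\|G(u)\|\ge\beta(3+t))\le e^{-Nt^2/4}$. Take $t^2=4(\kappa+1)$, sum over $u$, and use (1.1). ∎

The lemma applies to $\mathcal F(u,\theta)$ and to the ordered eigenvalues of $G(u)+\theta vv^\top$.

**Lemma 4.3.** *For every $\eta>0$ there exist $\epsilon,\delta_1>0$ with the following property. If $\gamma^2|R(u,s)|^r\le\delta_1$ and $|\mathcal F(u,\theta)-F_\beta(\theta)|\le\delta_1$ for both $\theta=\lambda^2\pm\epsilon$, then*
$$
\int\mathbf 1\{|m(x)^2-a_*|>\eta\}\,e^{H(u,x)-NF_*}d\sigma\le e^{-2\delta_1N}.
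$$

*Proof.* By differentiability, choose $\epsilon$ such that $F_\beta(\lambda^2\pm\epsilon)-F_*\le\pm\epsilon a_*/2+\epsilon\eta/4$. Set $\delta_1=\epsilon\eta/16$. Bound the indicator by $\sum_\pm\exp\big(N\epsilon(\pm(m^2-a_*)-\eta)/2\big)$. The integral is then at most
$$
2\exp\big(N(\delta_1/2+\delta_1+\epsilon\eta/4-\epsilon\eta/2)\big)=2e^{-5\delta_1N/2}. \qquad ∎
$$

### 4.3. An entropy inequality

**Lemma 4.4.** *Let $J$ be symmetric with $\|J\|\le B_0$ and largest eigenvalue $\Lambda$. Assume that at least $\alpha N$ of its eigenvalues lie in $[\Lambda-\delta,\Lambda]$. Let $\pi_J\propto e^{Nx^\top Jx/2}\sigma$, and let $\rho=\phi\,\pi_J$ be a probability measure with $\phi$ smooth and positive. Put $I=\int|\nabla\log\phi|^2d\rho$. Then*
$$
\mathrm{KL}(\rho\,\|\,\pi_J)\le4\delta N+C\big(\sqrt I+\sqrt N\big),\qquad C=C(B_0,\alpha,\delta).
$$

*Proof.* Write $H(x)=Nx^\top Jx/2$ and $\omega(x)=1+x^\top Jx$.

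**Step 1: Transport.** We use the above-tangent inequality for entropy [1, Section 10.4.3]. Let $P,P'$ be densities on $\mathbb R^N$ with finite entropies and second moments, and let $P$ have finite Fisher information. If $(X,X')$ is their optimal coupling for the quadratic cost, then
$$
\int P'\log P'\ge\int P\log P+\mathbb E\langle D\log P(X),X'-X\rangle, \tag{4.3}
$$
where $D$ is the Euclidean gradient.

Let $P$ be the density of $X=\chi x$, where $x\sim\rho$ and $\chi$ is an independent chi variable with $N$ degrees of freedom. Define $P'$ and $X'=\chi'y$ in the same way from $\pi_J$. Then
$$
D\log P(X)=-\chi x+\frac N\chi\big(Jx-(x^\top Jx)x\big)+\frac{\nabla\log\phi(x)}\chi=\sqrt N(J-\omega(x))x+e_1+\frac{\nabla\log\phi(x)}\chi,
$$
and $X'-X=\sqrt N(y-x)+e_2$. We have $\mathbb E|e_1|^2+\mathbb E|e_2|^2\le C$, because $\chi-\sqrt N$ and $N/\chi-\sqrt N$ are bounded in $L^2$. Also, $\mathbb E|\nabla\log\phi/\chi|^2=I/(N-2)$.

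The two integrals in (4.3) differ by $\mathrm{KL}(\pi_J\|\sigma)-\mathrm{KL}(\rho\|\sigma)$. By Cauchy–Schwarz,
$$
\mathrm{KL}(\pi_J\|\sigma)-\mathrm{KL}(\rho\|\sigma)\ge N\,\mathbb E\langle(J-\omega(x))x,y-x\rangle-C(\sqrt I+\sqrt N).
$$
Next, $\mathrm{KL}(\rho\|\pi_J)=\mathrm{KL}(\rho\|\sigma)-\mathrm{KL}(\pi_J\|\sigma)+\mathbb E[H(y)-H(x)]$. Since $|x|=|y|=1$,
$$
H(y)-H(x)-N\langle(J-\omega(x))x,y-x\rangle=\frac N2(y-x)^\top(J-\omega(x))(y-x).
$$
Therefore
$$
\mathrm{KL}(\rho\|\pi_J)\le2N\int(\Lambda-\omega)_+\,d\rho+C(\sqrt I+\sqrt N). \tag{4.4}
$$

**Step 2: A lower bound on $\omega$.** Let $\Pi$ be the spectral projection of $J$ on $[\Lambda-\delta,\Lambda]$. The tangent vector field $\xi=\Pi x-|\Pi x|^2x$ satisfies $|\xi|\le1$ and
$$
\operatorname{div}\xi+\langle\nabla H,\xi\rangle=\operatorname{tr}\Pi+Nx^\top\Pi(J-\omega(x))x.
$$
This is at least $\alpha N$ wherever $\omega\le\Lambda-\delta$. Choose a smooth function $\psi$ of $\omega$, with values in $[0,1]$, equal to $1$ when $\omega\le\Lambda-2\delta$ and to $0$ when $\omega\ge\Lambda-\delta$. Then $|\nabla\psi|\le C$. Integrating $\operatorname{div}(\psi\phi e^H\xi)$ over the sphere gives
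$$
\alpha N\,\rho(\omega\le\Lambda-2\delta)\le\sqrt I+C.
$$
Insert this in (4.4), using $(\Lambda-\omega)_+\le2\delta+2B_0\mathbf 1\{\omega\le\Lambda-2\delta\}$. ∎

## 5. Proofs for local chains

The following lemma states that configurations of excess free energy do not percolate.

**Lemma 5.1.** *For all $\delta,\zeta>0$, there exist $f\in(0,\zeta]$ and $r_0$ such that the following holds w.h.p. for each $r\ge r_0$. Every path in*
$$
\mathcal H_\delta=\{u:\mathcal F(u,\lambda^2)\ge F_*+2\delta\}
$$
*whose steps have length at most $f$ stays within distance $\zeta$ of its first point.*

**Proof of Proposition 3.2.** Take $\epsilon,\delta_1$ from Lemma 4.3. Let $\mathcal E$ be the set of $u$ such that $|R(u,s)|\ge1/2$, or $|\mathcal F(u,\theta)-F_\beta(\theta)|\ge\delta_1$ for one of $\theta=\lambda^2\pm\epsilon$. By Lemma 4.2, there is $c_1>0$ such that w.h.p. $\mu(\mathcal E)\le e^{-4c_1N}$.

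Choose $\zeta\in(0,1/2)$ with $\kappa h(\zeta)<c_1$. The neighborhood $\mathcal E^+=\{u:d(u,\mathcal E)\le\zeta\}$ then satisfies $\mu(\mathcal E^+)\le e^{-3c_1N}$. Apply Lemma 5.1 with parameters $c_1/4$ and $\zeta/4$ to obtain $f\le\zeta/4$ and $r_0$. Enlarge $r_0$ so that $\gamma^22^{-r_0}\le\delta_0:=\min(c_1,\delta_1)$. Define
$$
\mathcal G=\mathcal E^+\setminus(\mathcal E\cup\mathcal H_{c_1/4}),\qquad \mathcal A=(\mathcal G\times\mathbb S)\cup\{(u,x):u\notin\mathcal E,\ |m(x)^2-a_*|>\eta\}.
$$
For $u\in\mathcal G$, (4.2) gives $Z(u)\le e^{N(F_*+c_1)}$. Together with Lemma 4.3, this yields
$$
\nu(\mathcal A)\le e^{-2c_1N}+e^{-2\delta_1N}\le2e^{-2\delta_0N}.
$$

Let $\rho=g\nu$ be $\delta_0$-diffuse, and let $\mathsf P_t$ be the product of the first $t$ kernels. Since $\nu$ is invariant and $0\le\mathsf P_t\mathbf 1_{\mathcal A}\le1$,
$$
\rho\mathsf P_t(\mathcal A)=\int g\,\mathsf P_t\mathbf 1_{\mathcal A}\,d\nu\le\|g\|_{L^2(\nu)}\,\nu(\mathcal A)^{1/2}\le\sqrt2\,e^{-\delta_0N/2}.
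$$
Also, $\rho(\mathcal E^+\times\mathbb S)\le e^{-2c_1N}$. Take $c=\delta_0/5$. Outside a set of trajectories of mass $e^{-cN}$, we have $u_0\notin\mathcal E^+$ and the chain avoids $\mathcal A$ until time $e^{cN}$.

It remains to check that such a trajectory cannot enter $\mathcal E$ while its steps have length at most $f$. Suppose that it first does so at time $j$, and let $i<j$ be the last time at which $u_i\notin\mathcal E^+$. Then $u_{i+1},\dots,u_{j-1}$ lie in $\mathcal E^+\setminus\mathcal E$. They avoid $\mathcal G$, so they lie in $\mathcal H_{c_1/4}$. But $d(u_{i+1},u_{j-1})>\zeta-2f\ge\zeta/2$, which contradicts Lemma 5.1. Hence $u_t\notin\mathcal E$, and avoiding $\mathcal A$ forces $|m(x_t)^2-a_*|\le\eta$. ∎

**Proof of Theorem 1.2.** Take $\delta_0$ and $f$ from Proposition 3.2. Let $\rho$ be the restriction of $\rho_{\rm eq}$ to $\{Z(u)\ge e^{N(F_*-\delta_0)}\}$. For large $r$, Lemma 4.2 and (4.2) show that w.h.p. the discarded mass is exponentially small. On the remaining set, $d\rho/d\nu=e^{NF_*}/Z(u)\le e^{\delta_0N}$. Thus $\rho$ is $\delta_0$-diffuse, and Proposition 3.2 applies. ∎

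**Proof of Lemma 5.1.** We choose the constants in the following order:

- an integer $\ell\ge2$ with $\kappa\log2\le\ell\delta^2/(8\gamma^2)$;
- a number $0<f\le\min(\zeta/(2\ell),1/4)$ with $\kappa h(2f)\le\delta^2/(8\gamma^2)$;
- an integer $r_0$ with $(1-2f)^{r_0}\le1/\ell$.

Call a tuple $(w_1,\dots,w_\ell)$ *admissible* if its points are at mutual distance at least $f$, and each point after the first is within $2f$ of an earlier one. The number of admissible tuples is at most
$$
2^K\big(2\ell e^{h(2f)K}\big)^\ell\le\exp\Big(\frac{\ell\delta^2N}{4\gamma^2}+o(N)\Big).
$$

The conditional mean $\mathbb E[\mathcal F(u,\lambda^2)\mid W_0]$ does not depend on $u$. It is a Lipschitz function of $W_0$ whose expectation tends to $F_*$, so w.h.p. it is at most $F_*+\delta$. Condition on such a $W_0$.

For an admissible tuple, the matrix $(R(w_i,w_j)^r)_{ij}$ has unit diagonal and off-diagonal entries of size at most $1/\ell$. Its norm is at most $2$, so $(W(w_i))_{i\le\ell}$ has covariance at most $(4/N)\,\mathrm{Id}$. The sum $\sum_i\mathcal F(w_i,\lambda^2)$ is a $(\gamma\sqrt\ell/2)$-Lipschitz function of this vector. If all $w_i$ lie in $\mathcal H_\delta$, the sum exceeds its mean by at least $\ell\delta$. This has probability at most $\exp(-\ell\delta^2N/(2\gamma^2))$. By a union bound, w.h.p. $\mathcal H_\delta$ contains no admissible tuple.

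Now follow a path in $\mathcal H_\delta$ with steps of length at most $f$. Select its first point, and then each point at distance at least $f$ from all those already selected. The predecessor of a newly selected point is within $f$ of an earlier selection, so the new point is within $2f$ of one. Fewer than $\ell$ points can therefore be selected, and the path stays within $2f\ell\le\zeta$ of its start. ∎

## 6. Proofs for Langevin–Glauber dynamics

We work on the event $\max_u\|J(u)\|\le B_0$, on which $|H|\le B_0N/2$. Let $n_t$ be the number of flips of $u$ up to time $t$.

**Lemma 6.1.** *For all $T,\zeta,B>0$, there is $r_0$ such that the following holds w.h.p. for each $r\ge r_0$. From every $B$-spread initial law, $\mathbb Q(n_T\ge\zeta K)\le2e^{-N}$.*

**Proof of Proposition 3.3.** Set $\delta=\delta_0/8$.

**Step 1: Regular neighborhoods.** Since $\lambda^2\le\beta$, the largest eigenvalue of $G(u)+\lambda^2vv^\top$ tends to $2\beta$. Choose $\alpha>0$ so that its $\lceil\alpha N\rceil$th eigenvalue has a limit above $2\beta-\delta/2$. Call $u$ *regular* if $Z(u)\ge e^{N(F_*-\delta)}$ and $J(u)$ satisfies the hypotheses of Lemma 4.4 with these $\alpha,\delta$.

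By Lemma 4.2, (1.1) and (4.2), there is $c_2>0$ such that for large $r$, w.h.p. the irregular points have $\mu$-measure at most $e^{-2c_2N}$. Choose $\zeta\in(0,1/2)$ with $\kappa h(\zeta)<\min(c_2,\delta)$. Let $\mathsf B_w$ be the Hamming ball of radius $\zeta K$ around $w$. Call $w$ *good* if all points of $\mathsf B_w$ are regular. Good points have $\mu$-measure at least $1-e^{-c_2N}$.

**Step 2: Decay in $L^2$.** Condition on $u_0=w$, with $w$ good, and kill the process when it leaves $\mathsf B_w$. Let $g_t$ be its density with respect to the restriction $\nu_w$ of $2^K\nu$ to $\mathsf B_w\times\mathbb S$. For $t>0$ this density is smooth and positive, and $\int g_t\,d\nu_w\le1$.

Put $Q(t)=\int g_t^2\,d\nu_w$. Then $Q(0)\le e^{B_1N}$, where $B_1=B+B_0/2+F_*$. By reversibility, the killed jump part of the generator is nonpositive on $L^2(\nu_w)$. Hence
$$
Q'(t)\le-\frac2N\int|\nabla g_t|^2\,d\nu_w. \tag{6.1}
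$$

Consider the probability measure $q=g_t^2\nu_w/Q$. By Jensen's inequality, $\int\log g_t\,dq\ge-\log\int g_t^{-1}dq\ge\log Q$. It follows that
$$
\log Q\le\int\log\frac{dq}{d\nu_w}\,dq\le\delta N+\sum_uq(u)\,\mathrm{KL}\big(q(\cdot\mid u)\,\|\,\pi(\cdot\mid u)\big).
$$
The second inequality uses the chain rule and $\nu_w(\{u\}\times\mathbb S)\ge e^{-\delta N}$.

Apply Lemma 4.4 to each term. By (6.1), the corresponding quantities $I_u$ satisfy
$$
\sum_uq(u)I_u=\frac4Q\int|\nabla g_t|^2d\nu_w\le-2N(\log Q)'.
$$
By concavity of the square root,
$$
\log Q\le6\delta N+C\sqrt{-2N(\log Q)'}.
$$
Thus $\log Q$ decreases at rate at least $\delta^2N/(2C^2)$ while it exceeds $7\delta N$. Since $Q$ is nonincreasing, $Q(T)\le e^{7\delta N}$ for $T=2C^2B_1/\delta^2$. Neither $T$ nor $\zeta$ depends on $r$.

**Step 3: Averaging over the start.** Write $g^w$ for the density $g_T$ obtained from $w$, extended by zero. The law of the process at time $T$ dominates
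$$
\rho=2^{-K}\sum_{w\text{ good}}g^w\nu_w=\Big(\sum_{w\text{ good}}g^w\Big)\nu .
$$
Each $u$ belongs to at most $e^{\delta N}$ of the balls. Hence $\rho(\{u\}\times\mathbb S)\le e^{\delta N}2^{-K}$, and by Cauchy–Schwarz,
$$
\int\Big(\frac{d\rho}{d\nu}\Big)^2d\nu\le e^{\delta N}2^{-K}\sum_{w\text{ good}}\int(g^w)^2d\nu_w\le e^{8\delta N}.
$$
So $\rho$ is $\delta_0$-diffuse. For large $r$, Lemma 6.1 shows that its mass is at least $1-e^{-c_2N}-2e^{-N}$. ∎

**Proof of Theorem 1.3.** Here $a_*=0$. Take $\delta_0,f$ from Proposition 3.2 with $\eta/2$ in place of $\eta$, and then $T$ from Proposition 3.3. Let $t_0=\min\{f/2,\eta/(8+8B_0)\}$.

The number of flips in an interval of length $t_0$ is dominated by a Poisson variable of mean $t_0K$. It exceeds $fK$ with exponentially small probability. The process $m(x_t)$ has drift at most $1+B_0$ in absolute value, and quadratic variation at most $2/N$ per unit time. During such an interval, it therefore moves by more than $\eta/4$ with exponentially small probability.

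Apply Proposition 3.2 to the process observed at the times $T+jt_0$. A union bound over $e^{cN}/t_0$ intervals, with $c$ small, completes the proof. ∎

**Proof of Lemma 6.1.** Choose $A$ with $A\zeta\kappa>(B_0+1)(T+1)+1$. Define
$$
\Phi(u,x)=\sum_{k=1}^Ke^{-|\Delta_k|/2},\qquad \mathcal S=\{\Phi>e^{-A}N\}.
$$

**Step 1: The set $\mathcal S$ is rarely visited.** For fixed $(u,x)$, the vector $(\Delta_k)_k$ is Gaussian, with
$$
\operatorname{Cov}(\Delta_k,\Delta_l)=\frac{\gamma^2N}2\Big(R(u^k,u^l)^r-2(1-2/K)^r+1\Big).
$$
For $k\ne l$ we have $R(u^k,u^l)=1-4/K$, and the covariance is nonnegative by convexity. Conditionally on one common Gaussian variable, the $\Delta_k$ are therefore independent Gaussians of variance
$$
\tau^2=\frac{\gamma^2N}2\big(1-(1-4/K)^r\big)\longrightarrow\frac{2\gamma^2r}\kappa .
$$
Whatever their means, each satisfies $\mathbb Ee^{-|\Delta_k|/2}\le2/\tau$.

Let $b=e^A(B+B_0+\kappa+3)$, and take $r$ so large that $\tau\ge2e^b$. Since $e^{by}\le1+e^by$ on $[0,1]$, we get $\mathbb Ee^{b\Phi}\le2^K$. Thus $\mathbb P((u,x)\in\mathcal S)\le e^{-(B+B_0+3)N}$. By Markov's inequality, w.h.p.
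$$
(\mu\otimes\sigma)(\mathcal S)\le e^{-(B+B_0+2)N}.
$$
The measure $e^H\mu\otimes\sigma$ is invariant, so the law of the process is at most $e^{(B+B_0)N}\mu\otimes\sigma$ at all times. The expected time spent in $\mathcal S$ before $T$ is then at most $Te^{-2N}$. With $\mathbb Q$-probability at least $1-e^{-N}$, that time is at most $e^{-A}N/K$. Since $\Phi\le K$, on this event
$$
e^A\int_0^T\Phi(u_t,x_t)\,dt\le(T+1)N. \tag{6.2}
$$

**Step 2: An exponential supermartingale.** By Itô's formula,
$$
M_t=\exp\Big(An_t-\tfrac12\big(H(u_t,x_t)-H(u_0,x_0)\big)-\int_0^tV(u_{t'},x_{t'})\,dt'\Big)
$$
is a nonnegative local martingale, where
$$
V=-\frac{\Delta_{\mathbb S}H}{2N}-\frac{|\nabla H|^2}{4N}+\sum_kp(\Delta_k)\big(e^{A-\Delta_k/2}-1\big).
$$
We have $|\Delta_{\mathbb S}H|=N|\operatorname{tr}J-Nx^\top Jx|\le2B_0N^2$ and $p(z)e^{-z/2}\le e^{-|z|/2}$. Hence $V\le B_0N+e^A\Phi$. If (6.2) holds and $n_T\ge\zeta K$, then
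$$
\log M_T\ge A\zeta K-(B_0+1)(T+1)N\ge N.
$$
Since $\mathbb E_{\mathbb Q}M_T\le1$, this has probability at most $e^{-N}$. ∎

## 7. Proofs for $r=1$

**Proof of Theorem 1.4.** Condition on $u_0=u$, which is independent of the noise. Since $K\to\infty$, we may assume that $R(u,s)\to0$. Lemmas 4.1 and 4.3 do not involve $\kappa$, and here $a_*=0$. They show that for every $\eta>0$ there is $\delta_1>0$ such that w.h.p.
$$
\pi(m^2>\eta\mid u)\le e^{-\delta_1N}. \tag{7.1}
$$

The noise of layer $k$ contributes $X_k(x)=\frac{\gamma N}{2\sqrt K}u_kx^\top W_kx$ to $H(u,x)$. This Gaussian process has covariance $V\langle x,y\rangle^2$, where $V=\gamma^2N/(2K)$. For $t\in[0,1]$, let
$$
Z_k(t)=\int e^{H-X_k+\sqrt tX_k}\,d\sigma .
$$
Write $\langle\cdot\rangle_t$ for the average over two independent samples $x,y$ of the associated Gibbs measure, and $\mathbb E_k$ for expectation over $W_k$. Gaussian integration by parts gives
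$$
\frac d{dt}\mathbb E_k\log Z_k(t)=\frac V2\,\mathbb E_k\big\langle1-(x^\top y)^2\big\rangle_t .
$$
There is a constant $C$ such that w.h.p. $\sup_x|H-X_k|\le CN$ for all $k$. Fix $k$, and condition on other layers for which this bound holds. When $\|W_k\|\le3$, the Gibbs measure has density at most $e^{C'N}$ with respect to $\sigma$. On the other hand, $\sigma\{y:(x^\top y)^2\ge1-\epsilon\}\le\epsilon^{N/3}$ for $\epsilon\le1/2$. Taking $\epsilon$ small shows that the derivative is at least $c_0V$, for a constant $c_0>0$.

Gaussian concentration in $W_k$ now gives $Z_k(0)/Z(u)\le e^{-c_0V/2}$, except with probability $e^{-c_0^2V/8}$. Since $V/\log N\to\infty$, this holds w.h.p. for all $k$.

We may assume that $\eta\le c_0/4$. As $p(\Delta_k)\le e^{\Delta_k/2}\le e^{-X_k+Vm^2}$, we obtain
$$
\int p(\Delta_k)\,\pi(dx\mid u)\le e^{-\delta_1N}+e^{V\eta}\frac{Z_k(0)}{Z(u)}\le2e^{-c_0V/4}. \tag{7.2}
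$$
Couple the chain with the one whose updates of $u$ are suppressed. The latter has $x_t\sim\pi(\cdot\mid u)$ at all times, and the two agree until the first flip. A union bound using (7.1) and (7.2) proves the first claim.

Finally, given $Y_0$, the variable $\hat v^\top Y_k\hat v$ is Gaussian with mean $\gamma s_km(\hat v)^2/\sqrt K$ and variance $2/N$. Since $m(\hat v)^2\to1-\lambda^{-2}>0$, a union bound over $k$ proves the second claim. ∎

## Appendix A. Equilibrium properties of the posterior

**Proof of Proposition 1.1.** The $x$-marginal of $\pi$ is proportional to $e^{N\lambda x^\top Y_0x/2}\,\Xi(x)\,\sigma(dx)$, where
$$
\Xi(x)=e^{-\gamma^2N/4}\int\exp\Big(\frac{\gamma N}2x^\top W(u)x+\frac{\gamma^2N}2R(u,s)^rm(x)^2\Big)\mu(du).
$$
Since $\int R(u,s)^rd\mu\ge0$, Jensen's inequality gives $\mathbb E\,\Xi(x)\ge1$. Since $r\ge2$, Hölder's inequality and the sub-Gaussian bound for $\sqrt KR$ give
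$$
\mathbb E\,\Xi(x)^2\le\iint e^{\frac{\gamma^2N}2\left(R(u,u')^2+R(u,s)^2+R(u',s)^2\right)}\mu(du)\mu(du')\le\Big(1-\frac{3\gamma^2N}K\Big)^{-1/2}\le C.
$$
By the Paley–Zygmund inequality, $\mathbb P(\Xi(x)\ge1/2)\ge1/(4C)$. As $\log\Xi(x)$ concentrates on the scale $\sqrt N$, it follows that $\mathbb E|\log\Xi(x)|=O(\sqrt N)$, uniformly in $x$.

Fix $\epsilon\in\mathbb R$. Let $\langle\cdot\rangle$ denote the average for the measure proportional to $e^{Nx^\top(\lambda Y_0+\epsilon vv^\top)x/2}\sigma(dx)$, which is independent of the tensor noise. We have $\log\langle\Xi\rangle\ge\langle\log\Xi\rangle$ and $\mathbb E\langle\Xi\rangle\le C$. Hence $\log\langle\Xi\rangle=o(N)$ in probability. By Lemma 4.1,
$$
\frac1N\log\int e^{N\epsilon m^2/2}d\pi\to F_\lambda(\lambda^2+\epsilon)-F_\lambda(\lambda^2).
$$
The limit is finite and differentiable on $\mathbb R$. Every subsequence has a further subsequence along which the convergence is almost sure for all rational $\epsilon$, and hence for all $\epsilon$ by convexity. Along it, the Gärtner–Ellis theorem gives a large deviation principle for $m^2$ with convex rate function
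$$
\mathcal I(a)=\sup_\epsilon\big\{\epsilon a/2-F_\lambda(\lambda^2+\epsilon)+F_\lambda(\lambda^2)\big\}.
$$
Since $2F_\lambda'$ has range $[0,1)$, the function $\mathcal I$ is finite and continuous there. Its only zero is $2F'_\lambda(\lambda^2)=(1-\lambda^{-2})^2$. This proves the first claim.

By Bayes' rule, the minimum mean squared error for $vv^\top$ equals $1-\mathbb E\int m^2d\pi$, which tends to $1-(1-\lambda^{-2})^2$. Since $m(\hat v)^2\to1-\lambda^{-2}$, the error of $(1-\lambda^{-2})\hat v\hat v^\top$ has the same limit. ∎
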